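# Optimal-Length Reconfiguration of Maximal Independent Sets, Faster than MIS

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed MIS reconfiguration, the nodes of a network must compute a schedule that leads from one given maximal independent set (MIS) to another. Every intermediate set must be independent and 4-dominating, and neighbors may not change status in the same step. For connected graphs of diameter at least 4, Censor-Hillel and Rabie found a schedule of length 28 in the time needed to compute an MIS and a $(3,2)$-ruling set. They asked whether fewer rounds suffice.

For the same graphs, we reduce the length to 4, which is optimal in the worst case. In the LOCAL model, our schedule is found in $O(\log^{1/4} n)$ rounds with high probability, or deterministically in $O(\sqrt\Delta+\log^* n)$ rounds, where $\Delta$ is the maximum degree. Known lower bounds rule out both running times for computing an MIS. We also show that a schedule of length 5 can be found in $\mathrm{poly}(\log\log n)$ rounds with high probability.

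## 1 Introduction

Suppose that a network is monitored by the nodes of a maximal independent set $\alpha$, and that this duty has to be handed over to another maximal independent set $\beta$. During the handover, no two neighbors may be on duty together or change their status together, and every node should have a monitor nearby. A sequence of sets that achieves this is a *reconfiguration schedule*. It has two costs: its length, and the number of communication rounds spent on computing it.

Censor-Hillel and Rabie [6] introduced this problem and showed that a monitor within distance 3 cannot always be guaranteed. Their main theorem says that distance 4 can be guaranteed on every connected graph of diameter at least 4. Their schedule has length 28 and is found in $O(\mathtt{MIS}+\mathtt{R32})$ rounds, where the two terms are the worst-case complexities of MIS and of $(3,2)$-ruling sets. The main question they leave open is whether general graphs admit a faster algorithm.

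We answer this question positively and determine the optimal length. All schedules below have independent, 4-dominating intermediate sets. A small gadget shows that three steps are not enough (Section 5).

**Theorem 1.** *There are inputs on connected graphs of maximum degree at most 4 and arbitrarily large diameter for which every schedule has length at least 4.*

Our main result matches this bound (Section 3).

**Theorem 2 (informal).** *On every connected graph of diameter at least 4, any two maximal independent sets are joined by a schedule of length 4. It can be found in $O(\log^{1/4}n)$ rounds with high probability, and in $O(\sqrt\Delta+\log^*n)$ rounds deterministically.*

Computing an MIS takes $\Omega(\log n/\log\log n)$ rounds even with randomization [15], and it cannot be done in $o(\Delta)+O(\log^*n)$ rounds [2]. Thus moving between two maximal independent sets is strictly easier than finding one.

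The proof rests on two ideas. First, we choose the first and third intermediate sets within distance 3 of a partial middle set. A node that the middle set fails to cover then has no neighbor in any of the three sets, so a ruling set of these nodes completes the schedule. Second, we decide where the handover starts by repeatedly enlarging a ruling set. Its radius then affects the number of rounds, but not the length of the schedule.

With one more step, we obtain an exponentially smaller randomized bound (Section 4).

**Theorem 3 (informal).** *On every connected graph of diameter at least 4, a schedule of length 5 can be found in $\mathrm{poly}(\log\log n)$ rounds with high probability.*

The assumption on the diameter cannot be dropped, since some inputs of smaller diameter have no schedule [6].

### 1.1 Related work

**Distributed Reconfiguration.** Distributed schedules have also been studied for colorings [4], vertex covers [5] and spanning trees [13]. For MIS, we know of no earlier improvement on the length or the round complexity in [6]. We take several ideas from that paper: classifying the components of $G[\alpha\cup\beta]$ by diameter and isolation, letting small components cover each other, switching large components in layers, and temporarily selecting a node outside $\alpha\cup\beta$. Our proofs do not use its lemmas.

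**Distributed Constructions.** Our subroutines are known algorithms for ruling sets and for low-degree MIS, which we state in Section 2. Paying in rounds for the radius of a ruling set is a familiar technique from distributed $\Delta$-coloring; see, e.g., [11]. Fast partitions into stars are also standard; see, e.g., [16].

**Centralized Reconfiguration.** Centralized work on independent set reconfiguration mostly concerns single-token moves under a constraint on the size of the set [14]. That constraint does not provide the local coverage required here.

## 2 Preliminaries

We use the LOCAL model on a connected graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. Nodes know $n$ and $\Delta$ and have distinct $O(\log n)$-bit identifiers. Each node is told whether it belongs to the maximal independent sets $\alpha$ and $\beta$, and it must output its membership in each set of the schedule. "With high probability" (w.h.p.) means with probability $1-1/\mathrm{poly}(n)$.

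As in [6], nodes outside $\alpha\cup\beta$ are *$\epsilon$-nodes*. By maximality, every closed neighborhood contains an $\alpha$-node and a $\beta$-node. We write $d$ for distance in $G$ and $N(v)$ for the set of neighbors of $v$. A set $U$ *$r$-dominates* $v$ if $d(v,U)\le r$. An *$r$-ruling set*, called a $(2,r)$-ruling set in [6], is an independent set that $r$-dominates every node.

**Definition 1 (Reconfiguration Schedules [6]).** A *schedule of length $\ell$* is a sequence $\alpha=S_0,S_1,\dots,S_\ell=\beta$ of 4-ruling sets in which every symmetric difference $S_{i-1}\oplus S_i$ is independent.

For independent sets $S_{i-1}$ and $S_i$, the last condition holds exactly when $S_{i-1}\cup S_i$ is independent. We use it in this form. The definition allows one step to both add and remove nodes. If each step must do only one of these, inserting unions turns our schedules of lengths 4 and 5 into schedules of lengths 6 and 8.

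We rely on the following algorithms.

- **(A1)** An MIS in $O(\log\Delta)+\tilde O(\log^3\log n)$ rounds w.h.p. ([10], with the corrected analysis of [8]).
- **(A2)** For constant $r$, an $r$-ruling set in $O(\log^{1/r}\Delta)+\mathrm{poly}(\log\log n)$ rounds w.h.p. [3, 10].
- **(A3)** An $O(\log\log n)$-ruling set in $O(\log\log n)$ rounds w.h.p. [9, 19].
- **(A4)** An $O(\log\Delta)$-ruling set in $O(\log\Delta+\log^*n)$ rounds deterministically [1, 17, 19].
- **(A5)** A 2-ruling set in $O(\sqrt\Delta+\log^*n)$ rounds deterministically [18].

A *star partition* of a graph divides its non-isolated nodes into groups, each consisting of a *center* and at least one *leaf*, with every leaf adjacent to its center. One can be found deterministically in $O(\log^*n)$ rounds, as follows. Each non-isolated node points to a neighbor. Color the pointer graph with three colors [7, 12], and find a maximal matching in it by letting the color classes propose in turn. Attach each unmatched node to the node it points to, which is matched. Finally, delete every matching edge that received attachments at both ends.

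In all our auxiliary graphs, a node represents a set of constant diameter in $G$, and adjacent sets are at constant distance. These graphs can therefore be simulated with constant overhead.

## 3 An MIS reconfiguration schedule of length 4

**Theorem 2 (formal).** *Let $G$ be connected with diameter at least 4, and let $\alpha,\beta$ be maximal independent sets of $G$. There is a schedule of length 4 from $\alpha$ to $\beta$. It can be found*

1. *in $O(\log^{1/4}n)$ rounds w.h.p.;*
2. *in $O(\sqrt\Delta+\log^*n)$ rounds deterministically;*
3. *in $O(\mathtt{R22}+\log^*n)$ rounds by a deterministic reduction, where $\mathtt{R22}$ is the complexity of finding a 2-ruling set on graphs with at most $n$ nodes.*

We begin by dividing the graph into parts. Let $Y=G[\alpha\cup\beta]$, and write $d_Y$ and $N_Y$ for its distances and neighborhoods. The single-node components of $Y$ are the nodes of $F=\alpha\cap\beta$. Every other component $K$ is bipartite, with sides $\alpha_K=\alpha\cap K$ and $\beta_K=\beta\cap K$. We call $K$ a *block* if it is complete bipartite. The remaining components have diameter at least 3, and we denote their union by $\Lambda$.

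A *link* is a pair $(b,a)\in\beta\times\alpha$ whose members have a common neighbor but lie in different components of $Y$. Its *tail* is $b$ and its *head* is $a$. Since blocks are complete bipartite, we have:

> **(L)** If the tail of a link lies in a block $K$, then its head 3-dominates $\alpha_K$. If the head lies in a block $K$, then its tail 3-dominates $\beta_K$.

A block is *isolated* if it contains no end of a link. The $\epsilon$-nodes adjacent to an isolated block $K$ are its *ports*, and $K$ together with its ports is the *cell* $K^+$. The nodes outside all cells form the *core*. All neighbors of an isolated block lie in its cell, so the $\alpha$- and $\beta$-neighbors of a core node lie in the core. All these objects can be recognized in $O(1)$ rounds.

Sections 3.1 and 3.2 handle the core, Section 3.3 describes the cells, and Section 3.4 combines them. Throughout, we fix an algorithm that finds a $\rho$-ruling set in $T$ rounds on graphs with at most $n$ nodes and maximum degree $\Delta^{O(1)}$, where $\rho\ge1$ is an integer.

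### 3.1 Components of diameter at least 3

We look for a set $Z\subseteq\beta\cap\Lambda$ of *seeds*, which will be the first $\beta$-nodes of $\Lambda$ to join. Neighboring blocks will supply sets $Q_\alpha\subseteq\alpha\cap\Lambda$ and $Q_\beta\subseteq\beta\cap\Lambda$ of nodes on which they rely. Given these sets, the *level* of $v\in\Lambda$ is

$$\lambda(v)=\min\{\,d_Y(v,Z),\ 2+d_Y(v,Q_\beta),\ 3+d_Y(v,Q_\alpha)\,\}.$$

Let $L_i$ be the set of nodes of level $i$. Then $L_0=Z$, and $L_1$ is the set of $Y$-neighbors of seeds. Finite levels are even on $\beta$ and odd on $\alpha$, so they change by exactly one along an edge of $Y$. From a node of finite level $i\ge4$ we can always *descend* to a $Y$-neighbor of level $i-1$.

We call $Z$ *safe* if $Q_\alpha\cap L_1=\emptyset$ and every $\beta$-node of $\Lambda$ is within $Y$-distance 3 of an $\alpha$-node outside $L_1$. If $Z$ is safe, then $Q_\alpha\subseteq L_3$, and moreover:

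> **(S)** Every $\beta$-node of level at most 6 is within $Y$-distance 3 of $L_3$.

For levels 4 and 6, this follows by descending. For levels 0 and 2, the path given by safety ends at level at least 3, so it meets $L_3$.

**Lemma 1.** *For any $Q_\alpha$ and $Q_\beta$, a safe set $Z$ for which all levels are at most 5 can be found in $O(T+\rho)$ rounds.*

*Proof.* We first find a safe set with levels $O(\rho)$, and then enlarge it.

*The initial set.* Call $m\in\beta\cap\Lambda$ *minimal* if no $b\in\beta\cap\Lambda$ has $N_Y(b)\subsetneq N_Y(m)$. Form a graph on the minimal nodes that have no neighbor in $Q_\alpha$, joining two of them if their $Y$-distance is at most 4. Let $Z$ be a $\rho$-ruling set of this graph.

A minimal node has level at most $4\rho$, because it is either within that $Y$-distance of $Z$ or adjacent to $Q_\alpha$. Every $\beta$-node of $\Lambda$ is within $Y$-distance 2 of a minimal node. Hence all levels are at most $4\rho+3$.

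By construction, $Q_\alpha\cap L_1=\emptyset$. For safety, it remains to consider a $\beta$-node $b$ with $N_Y(b)\subseteq L_1$. Distinct seeds are at $Y$-distance more than 4, so all of $N_Y(b)$ is adjacent to a single seed $x$. As $x$ is minimal, $N_Y(b)=N_Y(x)$.

If $x$ were adjacent to every $\alpha$-node of its component, then by minimality so would be every $\beta$-node of that component, and the component would be a block. Therefore some $\alpha$-node $a$ has $d_Y(a,x)=3$, and thus $d_Y(a,b)=3$. A seed adjacent to $a$ would differ from $x$ and be within $Y$-distance 4 of it. So $a\notin L_1$, and $Z$ is safe.

*A growth step.* Given a safe set $Z$ and its levels, let $W$ be the set of nodes of $L_8$ with no neighbor in $L_9$. Put

$$Z'=Z\ \cup\ W\ \cup\ \{f\in L_6: d_Y(f,W)>4\}.$$

All $Y$-neighbors of $Z'$ lie in $L_1\cup L_5\cup L_7$. In particular, none lies in $Q_\alpha$. To show that $Z'$ is safe, we give each $b\in\beta\cap\Lambda$ an $\alpha$-node within $Y$-distance 3 that has no neighbor in $Z'$.

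- If $\lambda(b)\le6$, take the node of $L_3$ given by (S).
- If $\lambda(b)\ge8$ and $b\notin W$, take a neighbor of level at least 9.
- If $b\in W$, descend three times to a node $a\in L_5$. Its $Y$-neighbors lie in $L_4\cup L_6$ and within $Y$-distance 4 of $b$, so none of them is in $Z'$.

Every node of $L_6$ is within $Y$-distance 4 of $Z'$. By descending to $L_6$, we see that replacing $Z$ with $Z'$ lowers every level $i\ge6$ by at least 2. No level increases, so after $2\rho$ growth steps all levels are at most 5. A growth step depends only on levels up to 9, and hence takes $O(1)$ rounds. ∎

### 3.2 Non-isolated components

We now treat the whole core. Some cells will need a core node to cover them. They express this by a *request*, which is a pair consisting of an $\alpha$-node and a $\beta$-node of the core that have a common $\epsilon$-neighbor.

**Lemma 2.** *Given any collection of requests, let $R$ be the set of nodes that occur in them. In $O(T+\rho+\log^*n)$ rounds one can find subsets $A_c\subseteq\alpha$, $X_c\subseteq\alpha\cup\beta$ and $B_c\subseteq\beta$ of the core such that:*

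1. *no node of $A_c\cup X_c\cup B_c$ has a neighbor in $X_c$;*
2. *$R\cap\beta\subseteq B_c$, and $X_c$ 3-dominates $(A_c\cup B_c)\setminus R$;*
3. *each of $A_c$ and $B_c$ 4-dominates the core;*
4. *if there are no requests, then $X_c$ also 4-dominates the core.*

*Proof.* In this proof, "block" means non-isolated block.

*Labeling the blocks.* Form a graph on the blocks disjoint from $R$, joining two of them if a link has one end in each. Take a star partition of this graph. The blocks disjoint from $R$, other than the centers, are *active*.

Each active block chooses a link with one end in it, and a leaf chooses one whose other end is in its center. The other end of a chosen link is never in an active block. We *mark* all these other ends, and all nodes of $R$. Thus a block contains a marked node exactly when it is not active. We label the blocks as follows.

- An active block is *early* if it contains the tail of its chosen link, and *late* if it contains the head.
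- Any other block is *early* if all its marked nodes are in $\beta$, *late* if they are all in $\alpha$, and *middle* otherwise.

Let $Q_\alpha$ consist of the heads in $\Lambda$ of all links, chosen or not, whose tail is in an early block. Let $Q_\beta$ consist of the tails in $\Lambda$ of all links whose head is in a late block. Obtain $Z$ from Lemma 1. Writing $M$ for the set of marked nodes in middle blocks, define

$$
\begin{aligned}
X_c&=F\cup Z\cup\bigcup_{K\text{ early}}\beta_K\cup\bigcup_{K\text{ late}}\alpha_K,\\
A_c&=F\cup L_3\cup(M\cap\alpha)\cup\bigcup_{K\text{ late}}\alpha_K,\\
B_c&=F\cup L_0\cup L_2\cup(R\cap\beta\cap\Lambda)\cup(M\cap\beta)\cup\bigcup_{K\text{ early}}\beta_K.
\end{aligned}
$$

Note that $Q_\alpha\subseteq A_c$ and $Q_\beta\subseteq B_c$. Outside $\Lambda$, every marked $\alpha$-node is in $A_c$ and every marked $\beta$-node is in $B_c$.

*Property 1.* Only edges of $Y$ matter. In an early or late block, the three sets use only one side. A middle block is disjoint from $X_c$. In $\Lambda$, the neighbors of $X_c$ form $L_1$, which all three sets avoid.

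*Property 2.* The inclusion $R\cap\beta\subseteq B_c$ follows from the definition of $B_c$ and the note above. A node marked by an active block is within distance 2 of $X_c$. So is every node of $Q_\alpha\cup Q_\beta$, which gives

$$d(v,X_c)\le\lambda(v)\qquad\text{for all }v\in\Lambda.\tag{1}$$

This accounts for $M\setminus R$ and for $L_0\cup L_2\cup L_3$. All other nodes of $(A_c\cup B_c)\setminus R$ belong to $X_c$.

*Property 3.* We first claim that every early block $K$ contains the tail of a link whose head is in $A_c$. A link with tail in $K$ and a marked head suffices, because such a head is either in $Q_\alpha$ or outside $\Lambda$. If $K$ is active, its chosen link has a marked head. Otherwise $K$ contains a marked $\beta$-node $b$ and no marked $\alpha$-node, and there are two cases.

- If $b$ occurs in a request together with $a$, then $a$ is marked. Hence $a\notin K$, and $(b,a)$ is a link with a marked head.
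- If $b$ was marked by an active block through the link $(b,a)$, then that block is late, so $a\in A_c$.

This proves the claim. Symmetrically, every late block contains the head of a link whose tail is in $B_c$.

We next show that $B_c$ 3-dominates all $\beta$-nodes of the core, which implies that it 4-dominates the core. Early and middle blocks contain a node of $B_c$. For late blocks, use the claim and (L). The sets $F$, $L_0$ and $L_2$ are contained in $B_c$. Finally, a node of $L_4$ is either within distance 2 of $L_0\cup L_2$ or adjacent to $Q_\alpha$. In the latter case it is within distance 3 of a $\beta$-node of an early block.

Now consider $A_c$. It contains $F\cup Q_\alpha$ and meets every late or middle block. Together with the claim, (L) and (S), this shows that it 3-dominates

- every $\alpha$-node of the core outside $\Lambda\setminus Q_\alpha$, and
- every $\beta$-node of the core outside the early blocks.

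Suppose that $A_c$ does not 4-dominate a core node $v$. The closed neighborhood of $v$ must then contain an $\alpha$-node $a\in\Lambda\setminus Q_\alpha$ and a $\beta$-node $b$ of an early block. These lie in different components of $Y$, so $v$ is a common neighbor and $(b,a)$ is a link. But then $a\in Q_\alpha$, a contradiction.

*Property 4.* If there are no requests, we add $L_5$ to $X_c$. The $Y$-neighbors of $L_5$ lie in $L_4$, which all three sets avoid in this case, so Properties 1–3 still hold.

Now $X_c$ 3-dominates every $\alpha$-node of the core. For $L_1\cup L_3$, use (1). For $L_5$, for $F$ and for early and late blocks, it is immediate. In a middle block $K$, some $\beta$-node was marked by an active block. It is within distance 2 of $X_c$ and adjacent to all of $\alpha_K$. Hence $X_c$ 4-dominates the core. ∎

### 3.3 Isolated components

A port of $K$ is *full* if it is adjacent to all of $\alpha_K$ or to all of $\beta_K$. A *gate* of a cell is a node outside the cell that has a neighbor in it.

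**Lemma 3.** *Let $G$ be connected with diameter at least 4, and let $K^+$ be a cell.*

1. *Every port has neighbors in both $\alpha_K$ and $\beta_K$, and no other neighbors in $\alpha\cup\beta$. Hence cells are disjoint, and every edge leaving a cell joins two $\epsilon$-nodes.*
2. *Every node of $K$ and every full port 2-dominates $K^+$. Every port 3-dominates $K^+$.*
3. *The cell has a gate.*

*Proof.* Suppose that a port $z$ is adjacent to $a\in\alpha_K$; the other case is symmetric. It has a $\beta$-neighbor, and every such neighbor $b$ lies in $K$, since otherwise $(b,a)$ would be a link. The same reasoning applied to $b$ puts all $\alpha$-neighbors of $z$ in $K$. This proves part 1.

By part 1, each of $\alpha_K$ and $\beta_K$ 1-dominates $K^+$. A node of $K$ or a full port is adjacent to an entire side, and every port is adjacent to a node of $K$. This proves part 2. In particular, the cell has diameter at most 3, so it is not all of $G$. Connectivity gives part 3. ∎

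A cell is *soft* if all its ports are full, and *hard* otherwise. Each cell has a *preference*, early or late. Soft cells prefer late. In our randomized algorithms, hard cells choose their preferences independently and uniformly. In our deterministic algorithms, they choose arbitrarily.

A port is *exposed* if it is not full and has no neighbor in a hard cell whose preference is opposite to that of its own cell. A cell with an exposed port is *rigid*, and all other cells are *flexible*. Each rigid cell $K^+$ picks one exposed port $u_K$ as its *candidate*. Let $\Gamma$ be the subgraph of $G$ induced by the candidates.

**Lemma 4.** *Adjacent candidates belong to cells with the same preference. With random preferences, $\Gamma$ has maximum degree $O(\log n)$ w.h.p.*

*Proof.* Rigid cells are hard, so the first statement follows from the definition of an exposed port. Consider a port that has neighbors in exactly $k$ other hard cells. It is exposed with probability at most $2^{-k}$, and it is adjacent to at most $k$ candidates. By a union bound, with probability at least $1-n^{-c}$ no port with $k\ge(c+1)\log_2n$ is exposed. ∎

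### 3.4 Completing the proof

*Proof of Theorem 2.* The construction has four parts.

**Part 1: flexible cells.** Form a graph on the flexible cells, joining two of them if an edge of $G$ runs between them, and take a star partition. The flexible cells other than the centers are *active*. Each active cell $K^+$ chooses a gate $y_K$ as follows.

- A leaf chooses a gate in its center.
- A hard cell in no star chooses a gate in a hard cell. One exists because its non-full ports are not exposed.
- A soft cell in no star chooses any gate.

No chosen gate lies in an active cell, and only soft cells can choose a gate in the core.

The cell $K^+$ also picks an $\alpha$-neighbor $a_K$ and a $\beta$-neighbor $b_K$ of $y_K$. If $y_K$ is in the core, this pair is a request. Otherwise, we call the cell containing $y_K$ a *host*. By Lemma 3 the host contains $a_K$ and $b_K$, and we *retain* both nodes. Every center is a host, so a cell that is neither active nor a host is rigid.

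**Part 2: the remaining cells.** Let $P$ be a 2-ruling set of the subgraph of $\Gamma$ induced by the candidates of the rigid cells that are not hosts. In each such cell $K^+$, retain one node of $\alpha_K$ and one of $\beta_K$. If $u_K\in P$, choose them non-adjacent to $u_K$, which is possible because $u_K$ is not full. If $u_K\notin P$, choose them adjacent to $u_K$.

**Part 3: the core.** Apply Lemma 2 to the requests of Part 1. Let $D$ be the set of retained nodes. Let $I$ be the union of $\beta_K$ over the active cells that prefer early and of $\alpha_K$ over the active cells that prefer late. Put

$$X_0=X_c\cup I\cup P,\qquad A=A_c\cup\big((I\cup D)\cap\alpha\big),\qquad B=B_c\cup\big((I\cup D)\cap\beta\big).$$

**Part 4: completion.** Let $U=\{v:d(v,X_0)\ge5\}$. Let $X$ be the union of $X_0$ and a 4-ruling set of $G[U]$.

We show that $(\alpha,A,X,B,\beta)$ is a schedule, using three facts.

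*(i) No node of $A\cup X_0\cup B$ has a neighbor in $X_0$.* The only $\epsilon$-nodes in these sets are those of the independent set $P$. By Lemma 3, edges leaving a cell therefore cause no conflict. Edges inside the core are handled by Lemma 2. In an active cell, only one side of the block is used. Any other cell $K^+$ meets $X_0$ only if $u_K\in P$. It is then not a host, and its two retained nodes are not adjacent to $u_K$.

*(ii) $X_0$ 3-dominates $A\cup B$.* By Lemma 2, it suffices to check requested and retained nodes. For an active cell $K^+$, the gate $y_K$ is adjacent to a port of $K$, and this port has a neighbor in $I$. So $a_K$ and $b_K$ are within distance 3 of $I$. A node retained in Part 2 is within distance 2 of $u_K$ if $u_K\in P$. Otherwise it is adjacent to $u_K$, and $d(u_K,P)\le2$.

*(iii) $A$ and $B$ are 4-dominating.* For the core, this is Lemma 2. The block of an inactive cell meets both $A$ and $B$, so both sets 2-dominate that cell. Consequently, whether or not a cell is active, its block meets $A$ if it prefers late and meets $B$ if it prefers early.

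Let $K^+$ be an active cell that prefers early. Its block meets $B$, so only $A$ needs to be checked. The cell is hard, so $y_K$ lies in a host and $a_K\in A$. The node $a_K$ is within distance 2 of a port of $K$. By Lemma 3, it therefore 4-dominates $K$ and all full ports. A non-full port $x$ is not exposed, so it has a neighbor in a cell that prefers late. That cell is 2-dominated by $A$, and thus $d(x,A)\le3$.

For an active cell that prefers late, the argument is symmetric once we know that $b_K\in B$. If $y_K$ lies in a host, then $b_K$ is retained. If $y_K$ lies in the core, then $b_K\in R\cap\beta\subseteq B_c$. This proves (iii).

By (ii), no node of $U$ has a neighbor in $A\cup X_0\cup B$. Together with (i), this shows that $A\cup X$ and $X\cup B$ are independent. The set $X$ is 4-dominating by construction. Since $A\subseteq\alpha$ and $B\subseteq\beta$, we have a schedule of length 4.

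*Round complexity.* The algorithm spends $O(T+\rho+\log^*n)$ rounds, plus the time for the ruling sets in Parts 2 and 4. Those two are computed on induced subgraphs of $G$.

For the first bound, use (A3), so that $T,\rho=O(\log\log n)$. In Part 2, compute an MIS with (A1), which takes $\tilde O(\log^3\log n)$ rounds by Lemma 4. In Part 4, use (A2) with $r=4$. For the second bound, use (A4) for the $\rho$-ruling set and (A5) in Parts 2 and 4. For the third bound, use a 2-ruling set in all three places. ∎

A port forms a triangle with one node from each side of its block, so by Lemma 3 a triangle-free graph has no cells. The core is then the whole graph, and Lemma 2 without requests gives the schedule $(\alpha,A_c,X_c,B_c,\beta)$. With (A3) and (A4) we obtain the following.

**Corollary 1.** *On connected triangle-free graphs of diameter at least 4, a schedule of length 4 can be found in $O(\log\log n)$ rounds w.h.p., and in $O(\log\Delta+\log^*n)$ rounds deterministically.*

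## 4 MIS reconfiguration in poly(log log n) rounds

The slowest part of the randomized algorithm above is Part 4. We avoid it by leaving the core unchanged for one extra step, during which the cells that depend on the core can switch.

**Theorem 3 (formal).** *Let $G$ be connected with diameter at least 4, and let $\alpha,\beta$ be maximal independent sets of $G$. A schedule of length 5 from $\alpha$ to $\beta$ can be found w.h.p. in $O(\log\log n)$ rounds plus one MIS computation on a graph of maximum degree $O(\log n)$. In particular, $\tilde O(\log^3\log n)$ rounds suffice.*

*Proof.* Apply Lemma 2 without requests, using (A3). On the core, let $S_0,\dots,S_5$ agree with

$$\alpha,\ \alpha,\ A_c,\ X_c,\ B_c,\ \beta,$$

respectively. Each of these sets 4-dominates the core, and consecutive unions are independent there.

Choose random preferences, and let $P$ be an MIS of $\Gamma$. Take a star partition of the graph on the soft cells in which two cells are adjacent if an edge joins them. Give each cell a *time* $t$ as follows.

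- A rigid cell has $t=2$ if it prefers early, and $t=3$ otherwise.
- A flexible hard cell has $t=1$ if it prefers early, and $t=4$ otherwise.
- A soft cell in a star has $t=1$ if it is the center, and $t=4$ if it is a leaf.
- Any other soft cell picks a gate, which lies in the core or in a hard cell. It has $t=4$ if the gate lies in a hard cell that prefers early, and $t=1$ otherwise.

For a cell $K^+$ with time $t$, let $S_i\cap K^+$ be $\alpha_K$ for $i<t$, empty for $i=t$, and $\beta_K$ for $i>t$. There is one exception. If the cell is rigid and $u_K\in P$, then at steps $t-1$, $t$ and $t+1$ we instead use

$$\alpha_K\setminus N(u_K),\qquad \{u_K\},\qquad \beta_K\setminus N(u_K).$$

Consecutive unions are independent inside each cell. An edge leaving a cell joins two $\epsilon$-nodes, and the only $\epsilon$-nodes ever selected belong to the independent set $P$. Hence every $S_{i-1}\cup S_i$ is independent.

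It remains to check that each cell $K^+$ is 4-dominated. For $i\ne t$, the set $S_i$ contains a node of $K$; in the exceptional case this holds because $u_K$ is not full. So only step $t$ needs attention.

If the cell is rigid, then $u_K$ or one of its neighbors in $\Gamma$ belongs to $P$. By Lemma 4, the cell of that node also has time $t$, so the node is in $S_t$. As $u_K$ 3-dominates $K^+$, the cell is 4-dominated.

If the cell is flexible, then $t\in\{1,4\}$. By construction:

- $S_1$ contains all $\alpha$-nodes of the core, of the hard cells that prefer late, and of the leaves. It therefore 1-dominates these parts of the graph.
- $S_4$ contains all $\beta$-nodes of the hard cells that prefer early and of the centers. It therefore 1-dominates these cells.

Every non-full port of $K$ has a neighbor in a hard cell of the opposite preference, and so is within distance 2 of $S_t$. Moreover, at least one port $z$ is within distance 2 of $S_t$. For a hard cell, take any non-full port. For a soft cell, $t$ was chosen so that $S_t$ 1-dominates one of its gates. By Lemma 3, all nodes of $K$ and all full ports are within distance 2 of $z$. Thus $S_t$ 4-dominates the cell.

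Apart from computing $P$, the construction takes $O(\log\log n)$ rounds. Lemma 4 and (A1) give the stated bounds. ∎

## 5 An impossibility result for MIS reconfiguration

We now show that the length in Theorem 2 cannot be reduced.

*Proof of Theorem 1.* Build a gadget from the complete bipartite graph with sides $\{a_1,a_2\}$ and $\{b_1,b_2\}$. Add a node $s$ adjacent to $a_1$ and $b_1$, and a node $z$ adjacent to $a_2$ and $b_2$. Take $m\ge2$ copies of the gadget and join their $z$-nodes in a path. The resulting graph is connected, has maximum degree at most 4, and has diameter $m+5$. Let $\alpha$ consist of all $a$-nodes and $\beta$ of all $b$-nodes. Both are maximal independent sets.

Suppose that there is a schedule of length at most 3. By repeating $\beta$ we may assume that it is $(\alpha,S_1,S_2,\beta)$. Since $\alpha\cup S_1$ and $S_2\cup\beta$ are independent, maximality gives $S_1\subseteq\alpha$ and $S_2\subseteq\beta$.

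Fix a gadget. As $d(s,z)=3$, the only nodes outside it within distance 4 of $s$ are $z$-nodes, which are not in $\alpha\cup\beta$. So $S_1$ contains an $a$-node of this gadget and $S_2$ contains a $b$-node of it. These two nodes are adjacent, contradicting the independence of $S_1\cup S_2$. ∎

## 6 Discussion and Open Questions

On connected graphs of diameter at least 4, the worst-case length of a shortest schedule is exactly 4. For bounded degree, Theorem 2 attains this length in $O(\log^*n)$ rounds, which matches the lower bound of [6] for schedules of any constant length. For unbounded degree, the exact round complexity remains open. Is there an $\omega(\log^*n)$ lower bound for constant-length schedules?

Our randomized bounds for lengths 4 and 5 differ only because of one 4-ruling set computation, so any faster algorithm for that problem speeds up Theorem 2. Can this computation be avoided altogether?

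Finally, as a function of $n$ alone, our deterministic guarantee on general graphs is a reduction to 2-ruling sets. Does the $O(\log\Delta+\log^*n)$ bound of Corollary 1 extend to graphs with triangles?
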